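# Constrained $L_p$ Approximation with Infinitely Many Interpolation Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Micchelli, Smith, Swetits, and Ward characterized by its form the nonnegative function of least $L_p$ norm, $1<p<\infty$, that satisfies finitely many linear conditions. We extend both directions of their theorem, with no constraint qualification, to a class of infinite systems on the real line with Lebesgue measure. The class includes the Nevanlinna–Pick, Krein, and Hamburger problems.

## 1. Introduction

Let $1<p<\infty$ and $1/p+1/q=1$, and let $\mu$ be a $\sigma$-finite measure on $X$. Given a linear space $\Psi$ of real measurable functions and a linear functional $\Lambda$ on $\Psi$, we seek the element $f$ of least norm in

$$K=\Big\{g\in L_p(\mu):\ g\ge0,\ \ \psi g\in L_1(\mu)\text{ and }\int\psi g\,d\mu=\Lambda\psi\text{ for all }\psi\in\Psi\Big\}.\tag{1.1}$$

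When $\Psi$ is a finite dimensional subspace of $L_q(\mu)$ and $K\ne\emptyset$, Micchelli, Smith, Swetits, and Ward [15, Theorem 2.3] showed that $f$ is the only element of $K$ of the form

$$f=\phi_+^{q-1}\chi_\Omega\tag{1.2}$$

with $\phi\in\Psi$. Here $\Omega$ is the largest set on which an element of $K$ is positive.

If $\Psi$ has infinite dimension, $\phi$ must be sought in a larger space, and membership of that space must still force minimality. We find such a space when $\mu$ is Lebesgue measure on $\mathbb R$ and $\Psi$ is *analytic* in the sense of Section 2. The prescribed data may be, for instance,

$$\begin{cases}\text{(i)}&\int g(x)(x-z_j)^{-1}dx\ \text{ for a Blaschke sequence }z_j,\\ \text{(ii)}&\text{the Fourier transform of }g\text{ on }(-\sigma,\sigma),\\ \text{(iii)}&\int x^jg(x)\,dx\ \text{ for all }j\ge0.\end{cases}\tag{1.3}$$

In case (iii) the result reads as follows. If $K$ has more than one element, then $f$ is the only element of $K$ of the form

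$$f(x)=\Big(\sum_{j=0}^\infty\alpha_jx^j\Big)_+^{q-1},\tag{1.4}$$

where the series is a real entire function of exponential type zero that is integrable against every element of $K$.

Section 2 contains the general theory and the main result, Theorem 2.6. Section 3 treats the problems (1.3). In Section 4 we allow sign changes, or finitely many further conditions given by arbitrary $L_q$ functions.

We next describe earlier work. For finitely many conditions, the theorem of [15] has been extended to other cones and functionals by Chui, Deutsch, and Ward [5], Borwein and Lewis [3], and Csiszár and Matúš [8]; see [10] for spectral estimation. For infinitely many conditions the closest results are those of Csiszár [7] and Léonard [13, 14]. Csiszár found a gap between the necessary and the sufficient form of an entropy minimizer. Léonard characterized minimizers of general integral functionals, with multipliers in abstract extensions of $\Psi$. Entropy functionals for data like (1.3) are studied in [2, 4]. To our knowledge, these works do not give a space of analytic functions for which the form (1.2) is both necessary and sufficient.

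Several of our tools are known. Propositions 2.1 and 2.2 are duality arguments of the kind used in [7, 13, 14], and we claim no novelty for them. Lemma 2.3 is due to Aleksandrov [1]. Inequality (2.8) was suggested by Clark's theory [6], and the normal family argument in Section 3 is classical in weighted approximation [12]. The new steps are Propositions 2.4 and 2.5.

To see where the difficulty lies, let $f\in K$ have the form (1.2), and suppose that $\int\phi g\,d\mu$ has the same finite value for all $g\in K$. Then

$$\|f\|_p^p=\int\phi f\,d\mu=\int\phi g\,d\mu\le\int\phi_+g\,d\mu\le\|f\|_p^{p-1}\|g\|_p,\tag{1.5}$$

so $f$ is minimal. The supposition holds for $\phi\in\Psi$, but it can fail for pointwise limits of such functions. We prove it for the relevant limits when $\Psi$ is analytic.

## 2. Nonnegative Elements of Minimal Norm

Throughout, we assume:

$$\text{for each }\psi\in\Psi\text{ there is }\psi'\in\Psi\text{ with }(|\psi|-\varepsilon\psi')_+\in L_q(\mu)\text{ for all }\varepsilon>0.\tag{2.1}$$

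This holds if $\Psi\subset L_q(\mu)$. It also holds for the polynomials on $\mathbb R$, with $\psi'$ a high power of $1+x^2$.

By (2.1), $\int|\psi|g\,d\mu\le c_\psi(1+\|g\|_p)$ for $g\in K$. Hence $K$ contains every countable convex combination $\sum c_mg_m$ of its elements with $\sum c_m\|g_m\|_p<\infty$. If $K\neq\emptyset$, we may therefore maximize the size of $\{g>0\}$ with respect to a finite measure equivalent to $\mu$. This gives $w\in K$ such that all elements of $K$ vanish a.e. outside $\Omega:=\{w>0\}$.

**Proposition 2.1.** *If $K\ne\emptyset$, then $K$ has a unique element $f$ of least norm, and there are $\eta_m\in\Psi$ with*

$$(\eta_m)_+\to f^{p-1}\ \text{ in }L_q(\mu),\qquad\Lambda\eta_m\to\|f\|_p^p.\tag{2.2}$$

*Every such sequence is bounded in $L_1(g\mu)$ for each $g\in K$.*

**Proof.** Let $c=\sup\{\Lambda\eta:\eta\in\Psi,\ \|\eta_+\|_q\le1\}$. Then $0\le c\le\|g\|_p$ for all $g\in K$, and $\Lambda\eta\le c\|\eta_+\|_q$ whenever $\eta_+\in L_q$. On $W=\Psi+L_q$ define

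$$N(v)=\inf\{\Lambda\eta+c\|(v-\eta)_+\|_q:\ \eta\in\Psi,\ (v-\eta)_+\in L_q\}.$$

We have $N<\infty$ and $N(0)=0$, so $N$ is a finite sublinear functional. Choose a linear functional $\ell\le N$. It is positive and equals $\Lambda$ on $\Psi$. On $L_q$ it is represented by some $f\ge0$ with $\|f\|_p\le c$.

By monotone convergence, $\int vf\,d\mu\le\ell(v)$ for nonnegative $v\in W$. By (2.1), $|\psi|\le\varepsilon\psi'+u_\varepsilon$ with $u_\varepsilon\in L_q$. Thus $\ell_0(v)=\ell(v)-\int vf\,d\mu$ is a well defined positive functional on $W$ that vanishes on $L_q$, and $|\ell_0(\psi)|\le\varepsilon\ell_0(\psi')$ for every $\varepsilon$. So $f\in K$ and $\|f\|_p=c$. Uniqueness follows from strict convexity.

Choose $\eta_m$ with $\|(\eta_m)_+\|_q\le c^{p-1}$ and $\Lambda\eta_m\to c^p$. Since $\Lambda\eta_m\le\int f(\eta_m)_+\,d\mu\le c^p$, the uniform convexity of $L_q$ gives (2.2). The last assertion follows from

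$$\int|\eta_m|g\,d\mu=2\int(\eta_m)_+g\,d\mu-\Lambda\eta_m.\qquad∎$$

Let $\overline\Psi$ denote the space of a.e. limits on $\Omega$ of sequences in $\Psi$ that are bounded in $L_1(g\mu)$ for each $g\in K$.

**Proposition 2.2.** *If $K\neq\emptyset$, then $f$ has the form (1.2) with $\phi\in\overline\Psi$.*

**Proof.** Pass to a subsequence in (2.2) along which $(\eta_m)_+\to f^{p-1}$ a.e. By Komlós' theorem [11], a bounded sequence in $L_1(w\mu)$ has a subsequence whose arithmetic means converge a.e. Let $\phi\in\overline\Psi$ be the limit so obtained. On $\{f>0\}$ we have $\eta_m\to f^{p-1}$, and elsewhere $\limsup\eta_m\le0$. Hence $\phi_+=f^{p-1}$ on $\Omega$. ∎

For finite dimensional $\Psi$ we have $\overline\Psi=\Psi|_\Omega$, so Proposition 2.2 and (1.5) give the theorem of [15]. In general the converse of Proposition 2.2 is false; an example ends this section.

From now on $\mu$ is Lebesgue measure on $\mathbb R$. Let $\omega_z$ be harmonic measure at a point $z$ of the upper half-plane, and put

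$$d\omega=d\omega_i=\frac{dx}{\pi(1+x^2)},\qquad P[v](z)=\int v\,d\omega_z,\qquad Ch(z)=\frac1\pi\int\frac{h(x)}{x-z}\,dx .$$

The Smirnov class $N^+$ consists of the analytic $F$ with $\log^+|F|\le P[v]$ for some $v\in L_1(\omega)$. We identify such functions with their boundary values. A *Pick function* is an analytic function with positive imaginary part. Besides inner–outer factorization, we use these standard facts [9, Chapters II and III].

* $N^+\cap L_s(\mathbb R)=H^s$, and $N^+\cap L_s(\omega)$ is closed in $L_s(\omega)$, for $s>0$.
* If $F\in H^1$, then $\int F\,dx=0$ and $F=C(\operatorname{Im}F)$.
* $C$ maps $L_s$ boundedly into $H^s$ for $1<s<\infty$ and is of weak type $(1,1)$. For real $h$, $\operatorname{Im}Ch=h$ on $\mathbb R$.
* A Pick function $S$ is outer, $P[\operatorname{Im}S]\le\operatorname{Im}S$, and $\omega\{|S|>\lambda\}=O(1/\lambda)$. If $\operatorname{Im}S$ is the Poisson integral of a function, then $O$ improves to $o$.

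**Lemma 2.3** (Aleksandrov [1]). *If $F\in N^+$ and $\omega\{|F|>\lambda\}=o(1/\lambda)$, then for every $z$*

$$F(z)=\lim_{\lambda\to\infty}\int_{|F|\le\lambda}F\,d\omega_z.$$

**Proof.** Let $O_\lambda$ be outer, positive at $z$, with modulus $\min(1,\lambda/|F|)$. Then

$$\int|1-O_\lambda|^2d\omega_z\le2-2O_\lambda(z)\le2\int\log^+(|F|/\lambda)\,d\omega_z=o(1/\lambda).$$

Since $FO_\lambda$ is bounded, $F(z)O_\lambda(z)=\int FO_\lambda\,d\omega_z$. The set $\{|F|>\lambda\}$ contributes $o(1)$. On its complement we may replace $O_\lambda$ by $1$ with error $o(1)$, by Schwarz's inequality and $\int_{|F|\le\lambda}|F|^2d\omega_z=O(\lambda)$. ∎

We say that $h$ *annihilates* $\Psi$ if $\psi h$ is integrable with integral zero for all $\psi\in\Psi$. We call $\Psi$ *analytic*, with *symbol* $\Theta$, if $\Theta$ is a measurable function of modulus one and

$$\begin{cases}\text{(i)}&\Theta\psi\in N^+\text{ for all }\psi\in\Psi;\\ \text{(ii)}&\text{each real }h\in L_p\text{ annihilating }\Psi\text{ equals }\operatorname{Im}\delta\text{ for some }\delta\in\Theta H^p\\&\text{such that }\psi\delta\in L_1\text{ for all }\psi\in\Psi.\end{cases}\tag{2.3}$$

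In (ii) it follows that $\psi\delta\in H^1$. The space that replaces $\Psi$ in (1.2) is

$$\mathcal E=\{\phi\text{ real}:\ \Theta\phi\in N^+,\ \ \phi g\in L_1\text{ for all }g\in K\}.$$

Suppose that $\Psi$ is analytic and that $g_0,g_1$ are distinct elements of $K$. Let $h=g_1-g_0$ and take $\delta$ from (2.3). Then $\log|\delta|\in L_1(\omega)$, so $\theta=|\arg\delta|\in[0,\pi]$ is defined a.e. Let $S$ be a zero-free analytic function with $\arg S=P[\theta]$. Since $h\neq0$, it is a Pick function. Let $S_a$ be a Pick function with $\operatorname{Im}S_a=P[\operatorname{Im}S]$. With $r=|\delta/S|$ we have, a.e. on $\mathbb R$,

$$\delta=r\bar S+2ih_+,\qquad r\operatorname{Im}S=r\operatorname{Im}S_a=|h|.\tag{2.4}$$

From these two elements of $K$ we construct many others.

**Proposition 2.4.** *In this situation, for each $M\ge1$ and all sufficiently large $t$ there is $g\in K$ with $\|g\|_p\le\|g_0\|_p+\|g_1\|_p$ and*

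$$g\ge\frac{Mt\,|\delta S|}{2\,(|S|+2M|S_a|+2t)^2}\quad\text{a.e.}\tag{2.5}$$

*In particular, $K$ contains a function $g$ with $\log g\in L_1(\omega)$.*

**Proof.** Put $A=MS_a+it$. For $1\le s\le2$ let $Z_s=S+sA$ and $k_s=-S/Z_s$. Then $\operatorname{Im}Z_s\ge t$ in the half-plane, and $\operatorname{Im}Z_s\ge M\operatorname{Im}S+t$ on $\mathbb R$. By (2.4),

$$\begin{aligned}\operatorname{Im}(k_s\delta)&=r|k_s|^2\operatorname{Im}Z_s+2h_+\operatorname{Re}k_s\\&\ge(M|k_s|^2-2|k_s|)\,|h|+tr|k_s|^2\ \ge\ -\frac{|h|}M+\frac{t|\delta S|}{|Z_s|^2}.\end{aligned}\tag{2.6}$$

The functions $k_s$ may be unbounded, so we average them. With the probability density $\rho(s)=6(s-1)(2-s)$, set

$$k=\int_1^2k_s\,\rho(s)\,ds=-1+\int_1^2\frac{s\rho(s)}{s+S/A}\,ds.$$

The Cauchy integral of a compactly supported Lipschitz function is bounded off the support, and $S/A\notin[-2,-1]$. So $k\in H^\infty$, with an absolute bound on its norm. Define

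$$g=\tfrac12(g_0+g_1)+\tfrac M2\operatorname{Im}(k\delta).$$

For $\psi\in\Psi$ we have $k\psi\delta\in H^1$, so $\operatorname{Im}(k\delta)$ annihilates $\Psi$. Since $g_0+g_1\ge|h|$, averaging (2.6) gives (2.5). Hence $g\in K$.

Also $|k|\le|S|/t$, so $\|k\delta\|_p\to0$ as $t\to\infty$ by dominated convergence. This gives the norm bound. Finally, the logarithm of the right side of (2.5) belongs to $L_1(\omega)$, and so does $\log^+g$. ∎

**Proposition 2.5.** *Let $\Psi$ be analytic. If $\phi\in\mathcal E$ and $\phi_+\in L_q$, then $\int\phi g\,dx$ has the same value for all $g\in K$.*

**Proof.** We may assume $\phi\ne0$. Fix distinct $g_0,g_1\in K$, keep the notation above, and put

$$G=-(1+z^2)\,\phi\delta,\qquad v=(1+x^2)\big(|\phi h|+\phi_+|\delta|\big).$$

Since $\phi\delta=(\Theta\phi)(\bar\Theta\delta)\in N^+$, we have $G\in N^+$ and $G(i)=0$. The hypotheses and Hölder's inequality give $v\in L_1(\omega)$.

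We first show that

$$\omega\{|GS|^{1/2}>\lambda\}=o(1/\lambda).\tag{2.7}$$

The integrals $\int|\phi|g\,dx$ are bounded on norm bounded subsets of $K$. Otherwise there would be a bounded sequence $u_m\in K$ with $\int|\phi|u_m\,dx\ge2^m$, and $\phi$ would not be integrable against $\sum_{m\ge1}2^{-m}u_m\in K$.

On the set $B=\{|S|\le t,\ M|S_a|\le t\}$, (2.5) gives $g\ge M|\delta S|/(50t)$. Therefore

$$\int_B|GS|\,d\omega\le c_1t/M$$

for large $t$, where $c_1$ depends on neither $M$ nor $t$. Taking $t=\lambda\sqrt M$, we obtain

$$\begin{aligned}\lambda\,\omega\{|GS|>\lambda^2\}&\le\frac{c_1}{\sqrt M}+\lambda\,\omega\{|S|>\lambda\sqrt M\}+\lambda\,\omega\{|S_a|>\lambda/\sqrt M\}\\&\le\frac{c_2}{\sqrt M}+o(1)\qquad(\lambda\to\infty),\end{aligned}$$

with $c_2$ independent of $M$. As $M$ is arbitrary, (2.7) follows.

Next we show that $\operatorname{Im}G\le P[v]$. We use the inequality

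$$\operatorname{Im}\frac{F_1F_2}{a+ib}\le\frac{|D|^2}{b},\qquad D=\frac{F_1-\bar F_2}{2i},\tag{2.8}$$

valid for complex $F_1,F_2$, real $a$, and $b>0$. Indeed, with $R=(F_1+\bar F_2)/2$ we have $F_1F_2=|R|^2-|D|^2+2i\operatorname{Re}(R\bar D)$, and so

$$b\operatorname{Im}\big(F_1F_2(a-ib)\big)=(a^2+b^2)|D|^2-|bR-aD|^2.$$

Let $V$ be a zero-free analytic function with $\arg V=P[(\pi/2-\theta)\chi_{\{\phi>0\}}]$. Then $\operatorname{Re}V\ge0$, and $Q=SV$ is a Pick function. The boundary argument of $Q$ is $\pi/2$ on $\{\phi>0\}$ and $\theta$ elsewhere. For $\varepsilon>0$ put

$$G_\varepsilon=\frac G{1+\varepsilon V},\qquad H=G_\varepsilon Q\in N^+ .$$

Then $|G_\varepsilon|\le|G|$ and $|H|\le|GS|/\varepsilon$. Taking the square root of the outer factor, write $H=F_1F_2$ with $F_j\in N^+$ and $|F_1|=|F_2|=|H|^{1/2}$ on $\mathbb R$. Define $D$ as in (2.8). On $\mathbb R$ we have $|D|^2=|H|\sin^2(\frac12\arg H)$, and there are three cases.

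* If $\phi>0$, then $|D|^2\le|H|=|G_\varepsilon|\operatorname{Im}Q$.
* If $\phi\le0$ and $h\le0$, then $V>0$ and $H\ge0$, so $D=0$.
* If $\phi\le0$ and $h>0$, then $G_\varepsilon$ and $Q$ are nonnegative multiples of $e^{i\theta}$, so $|D|^2=\operatorname{Im}G_\varepsilon\operatorname{Im}Q$.

In all cases $|D|^2\le v\operatorname{Im}Q$, so $D\in L_1(\omega)$. By (2.7), Lemma 2.3 applies to $F_1$ and $F_2$, with the same sets of integration. Hence $D(z)=\int D\,d\omega_z$, and Schwarz's inequality gives

$$|D(z)|^2\le P[v](z)\,\operatorname{Im}Q(z).$$

Now (2.8) with $a+ib=Q(z)$ yields $\operatorname{Im}G_\varepsilon\le P[v]$. Letting $\varepsilon\to0$, we get $\operatorname{Im}G\le P[v]$.

Interchanging $g_0$ and $g_1$, and replacing $\delta$ by $-\delta$, changes the sign of $G$ and leaves $v$ unchanged. Thus $|\operatorname{Im}G|\le P[v]$. The harmonic function $\operatorname{Im}G$ is therefore the Poisson integral of its boundary values, and

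$$0=\operatorname{Im}G(i)=\int\operatorname{Im}G\,d\omega=-\frac1\pi\int\phi\,(g_1-g_0)\,dx.\qquad∎$$

We can now prove our main result.

**Theorem 2.6.** *Let $\Psi$ be an analytic space on $\mathbb R$ satisfying (2.1), let $K\ne\emptyset$, and let $f$ be the element of $K$ of least $L_p$ norm.*

(i) *$f$ is the one and only element of $K$ of the form $\phi_+^{q-1}\chi_\Omega$ with $\phi\in\overline\Psi$.*

(ii) *If $K$ has more than one element, then $\Omega=\mathbb R$ up to a null set, $\overline\Psi\subset\mathcal E$, and $f$ is the one and only element of $K$ of the form*

$$f=\phi_+^{q-1},\qquad\phi\in\mathcal E.\tag{2.9}$$

*The function $\phi$ in (2.9) is unique.*

**Proof.** If $K=\{f\}$, then (i) is Proposition 2.2. Otherwise (i) follows from that proposition and (ii), so it suffices to prove (ii). Take $h$ and $\delta$ as above. Proposition 2.4 gives $\Omega=\mathbb R$.

Let $\phi\in\overline\Psi$, with defining sequence $\eta_m$. By Fatou's lemma, $\phi g\in L_1$ for all $g\in K$. We have $\eta_m\delta=C(\eta_mh)$, and $\eta_mh$ is bounded in $L_1$. By the weak type estimate, $\eta_m\delta$ is bounded in $L_{1/2}(\omega)$.

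Let $O$ be the outer function with modulus $|\delta|$. The functions $\Theta\eta_mO\in N^+$ are bounded in $L_{1/2}(\omega)$ and converge a.e., so they converge in $L_{1/4}(\omega)$. Hence $\Theta\phi O\in N^+$, and so $\Theta\phi\in N^+$. Thus $\overline\Psi\subset\mathcal E$, and Proposition 2.2 gives (2.9).

Conversely, if $\phi\in\mathcal E$ and $\phi_+^{q-1}\in K$, then $\phi_+\in L_q$. Proposition 2.5 and (1.5) show that $\phi_+^{q-1}=f$.

If $f\ne0$, then $\Theta\phi\in N^+$ is determined by its values on $\{f>0\}$. If $f=0$, then $\phi\le0$ and $\int\phi w\,dx=0$ by Proposition 2.5, so $\phi=0$. ∎

The hypothesis of (ii) holds exactly when $\log g\in L_1(\omega)$ for some $g\in K$. Necessity is part of Proposition 2.4. Sufficiency is Krein's classical argument: if $O$ is outer with modulus $g$, then $g+\operatorname{Im}(c\,\Theta O)\in K$ for all complex $|c|\le1$.

Analyticity cannot be omitted from the theorem. Let $h=e^{-|x|}\operatorname{sgn}x$, let $\Psi$ consist of the bounded, compactly supported functions orthogonal to $h$, and take the data from $e^{-|x|}$. Then $K=\{e^{-|x|}+th:|t|\le1\}$. Every bounded $\phi$ lies in $\overline\Psi$, being the limit of

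$$\phi\chi_{[-m,m]}-\Big(\int_{-m}^m\phi h\,dx\Big)e^x\chi_{(m,m+1)} .$$

So every element of $K$ has the form in (i), while only one is minimal.

The integrability condition in $\mathcal E$ is also needed. For $\Psi=\{0\}$ and $\Theta=1$, the function $\phi=(x^2-1)/x^4$ is in $N^+$, and $\phi_+^{q-1}$ is a nonminimal element of $K$.

## 3. Constrained Pick, Krein, and Hamburger Interpolation

For an inner function $\Theta$, let $\Psi_\Theta$ be the space of real $\psi\in L_q$ with $\Theta\psi\in H^q$. This is the annihilator of $\operatorname{Im}(\Theta H^p)$, which is closed in real $L_p$ because $C$ is bounded. Hence the annihilator of $\Psi_\Theta$ is $\operatorname{Im}(\Theta H^p)$, and $\Psi_\Theta$ is analytic with symbol $\Theta$ and $\delta=Ch$. For data taken from a nonnegative $g_*\in L_p$,

$$K=\{g\in L_p:\ g\ge0,\ \ Cg-Cg_*\in\Theta H^p\}.\tag{3.1}$$

A Blaschke product gives (1.3)(i), and $\Theta=e^{i\sigma z}$ gives (1.3)(ii).

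The real polynomials form an analytic space with symbol $1$. Indeed, if $h\in L_p$ annihilates them, then Hölder's inequality gives $x^jh\in L_s$ for all $j$ and $1<s<p$. Moreover $z^jCh=C(x^jh)\in H^s$ for all $j$. A second use of Hölder's inequality gives $x^jCh\in L_1$.

Since $\delta=Ch$ in both cases, the sum of $\Psi_\Theta$ and the polynomials is also analytic, with symbol $\Theta$. All these spaces satisfy (2.1), so Theorem 2.6 yields the following.

**Theorem 3.1.** *Let $\Theta$ be any inner function. Let $K$ be the set (3.1), or its subset on which all power moments are also prescribed. If $K$ has more than one element, then its element of least norm is characterized by*

$$\begin{cases}\text{(i)}&f\in K\text{ and }f=\phi_+^{q-1},\\ \text{(ii)}&\phi\text{ is real and }\Theta\phi\in N^+,\\ \text{(iii)}&\phi g\in L_1\text{ for all }g\in K.\end{cases}$$

For (1.3)(i) with distinct nodes, $\phi$ is thus the boundary function of a meromorphic function on the upper half-plane with at most simple poles at the $z_j$. In the other two problems $\phi$ is entire.

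**Theorem 3.2.** *Let $K$ be given by (1.3)(ii) with $\sigma>0$, or by (1.3)(iii), in which case put $\sigma=0$. Suppose that $K$ has more than one element. Then its element of least norm is characterized by*

$$\begin{cases}\text{(i)}&f\in K\text{ and }f=\phi_+^{q-1},\\ \text{(ii)}&\phi\text{ is a real entire function of exponential type at most }\sigma,\\ \text{(iii)}&\phi g\in L_1\text{ for all }g\in K.\end{cases}$$

*Every sequence $\eta_m$ satisfying (2.2) converges to $\phi$ locally uniformly in $\mathbb C$.*

**Proof.** We use Krein's theorem [16, Chapter 6]: a real entire function $\phi$ satisfies $e^{i\sigma z}\phi\in N^+$ if and only if it has exponential type at most $\sigma$ and $\log^+|\phi|\in L_1(\omega)$.

Suppose that (i)–(iii) hold. Choose $g\in K$ with $\log g\in L_1(\omega)$. Then $\log^+|\phi|\le|\phi|g+|\log g|\in L_1(\omega)$. Hence $\phi\in\mathcal E$, and $f$ is minimal by Theorem 2.6.

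Conversely, let $f$ be minimal and let $\eta_m$ satisfy (2.2). The $\eta_m$ are polynomials or, by the Paley–Wiener theorem, entire functions of type at most $\sigma$ that lie in $L_q$. Fix a nonzero $h\in K-K$ and let $\delta=Ch$. From $\eta_m\delta=C(\eta_mh)$ we get

$$|\eta_m(x-i)|=|\eta_m(x+i)|\le c_3/|\delta(x+i)|,$$

with $c_3$ independent of $m$. The function $u(x)=\log^+(c_3/|\delta(x+i)|)$ belongs to $L_1(\omega)$. Since $e^{i\sigma z}\eta_m(z-i)\in N^+$,

$$\log|\eta_m(z)|\le\sigma(\operatorname{Im}z+1)+P[u](z+i),\qquad\operatorname{Im}z\ge0.\tag{3.2}$$

By symmetry, the $\eta_m$ form a normal family in $\mathbb C$. Any limit $\phi$ satisfies (3.2), and hence (ii) by Krein's theorem. It satisfies (i) by (2.2) and (iii) by Fatou's lemma.

Finally, $f\ne0$, because $\Psi$ contains an a.e. positive function and $K\neq\{0\}$. So $\phi$ is determined by its values on $\{f>0\}$, and the whole sequence converges. ∎

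In particular, $f$ is continuous. For (1.3)(iii), the $\alpha_j$ in (1.4) are the limits of the coefficients of the polynomials $\eta_m$. For (1.3)(ii) and $p=2$, Plancherel's theorem shows that the Fourier transform of $f$ is the positive definite extension of the data with least $L_2$ norm.

## 4. Further Conditions and Sign Changes

We first add finitely many conditions that have no analytic structure. Let $\psi_1,\dots,\psi_n\in L_q(\mathbb R)$ and $Tg=(\int g\psi_j\,dx)_{j=1}^n$.

**Theorem 4.1.** *Let $\Psi$, $K$, and $\mathcal E$ be as in Theorem 2.6(ii), and let $\mathbf d$ be an interior point of $T(K)$. The element of least norm in $K'=\{g\in K:Tg=\mathbf d\}$ is characterized by $f\in K'$ and*

$$f=\Big(\phi+\sum_{j=1}^n\alpha_j\psi_j\Big)_+^{q-1},\qquad\phi\in\mathcal E,\quad\alpha\in\mathbb R^n.$$

**Proof.** If $f\in K'$ has this form, then $\phi_+\in L_q$. Proposition 2.5 shows that $\int(\phi+\sum\alpha_j\psi_j)g\,dx$ is constant on $K'$, and (1.5) applies.

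Conversely, apply Proposition 2.1 to $\Psi+\operatorname{span}\{\psi_j\}$, and write $\eta_m=a_m+\sum_j\alpha_j^m\psi_j$ with $a_m\in\Psi$. Given $g\in K$, there are $\varepsilon>0$ and $g'\in K$ with $Tg'=\mathbf d+\varepsilon(\mathbf d-Tg)$. Then $(\varepsilon g+g')/(1+\varepsilon)\in K'$, so $\eta_m$ is bounded in $L_1(g\,dx)$.

It follows that $\alpha^m\cdot(Tg-Tg')=\int\eta_m(g-g')\,dx$ is bounded for each pair $g,g'\in K$. The differences $Tg-Tg'$ span $\mathbb R^n$, so $\alpha^m$ is bounded, and we may assume that it converges. The $a_m$ are then bounded in $L_1(g\,dx)$ for each $g\in K$. Applying Komlós' theorem to them as in Proposition 2.2 gives the required $\phi\in\overline\Psi\subset\mathcal E$. ∎

For $\Psi=\{0\}$ we have $\mathcal E=\{0\}$, and we recover [15, Proposition 2.1] on the line.

Our last result corresponds to [15, Theorem 4.1] without an unconstrained set. Let $\mathbb R$ be the disjoint union of measurable sets $\Omega_1$ and $\Omega_2$. Define $K^*$ as in (1.1), with $g\ge0$ replaced by $g\ge0$ on $\Omega_1$ and $g\le0$ on $\Omega_2$.

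**Theorem 4.2.** *Let $\Psi\subset L_q(\mathbb R)$ be analytic with symbol $\Theta$, and suppose that $K^*$ has more than one element. Its element of least norm is characterized by*

$$\begin{cases}\text{(i)}&f\in K^*\text{ and }f=\phi_+^{q-1}\chi_{\Omega_1}-\phi_-^{q-1}\chi_{\Omega_2},\\ \text{(ii)}&\phi\text{ is real and }\Theta\phi\in N^+,\\ \text{(iii)}&\phi g\in L_1\text{ for all }g\in K^*.\end{cases}$$

**Proof.** Let $e=\chi_{\Omega_1}-\chi_{\Omega_2}$. If $h$ annihilates $e\Psi$, then $eh=\operatorname{Im}\delta$ as in (2.3), so $h=\operatorname{Im}(e\delta)$. Hence $e\Psi$ is analytic with symbol $e\Theta$, and $eK^*$ is a set of the form (1.1) for this space. Apply Theorem 2.6(ii), writing the multiplier as $e\phi$. ∎

The construction in Proposition 2.4 places mass on the whole line. We therefore make no claim of sufficiency for problems with restricted support, such as that of Stieltjes.
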